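# Inference for Multiple Change-points in Ergodic Time Series in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a likelihood ratio search method for estimating the number and positions of change-points in a piecewise stationary time series of length $n$. The generalized likelihood ratio scan method of Ng, Pan and Yau takes $O(n(\log n)^3)$ operations and assumes an exponential moment. We reach the same conclusions, including the random walk limit of the estimated positions, in $O(\log n)$ operations, under a first moment and without any mixing condition. We also determine the leading constant in the number of observations that must be read. For a constant $\kappa^*$ depending on the unknown laws of the segments, the method needs only $(\kappa^*+\eta)\log n$ observations, with $\eta>0$ arbitrarily small. For rapidly mixing series, including Gaussian ARMA and GARCH(1,1) models, no procedure succeeds with $(\kappa^*-\eta)\log n$ observations, even if it knows those laws.

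## 1 Introduction

Long records in economics, engineering and the life sciences are often modelled as a succession of stationary pieces. Hinkley (1970) showed for independent data that the error of the maximum likelihood estimator of a change-point converges to the maximizer of a double-sided random walk. Ling (2016) obtained this limit for linear and non-linear time series. For an unknown number of changes, Davis et al. (2006) and Bardet et al. (2012) studied penalized likelihoods. Khaleghi and Ryabko (2016) located a known number of changes in arbitrary stationary ergodic data, with error $o(n)$ and in roughly quadratic time. We consider the off-line problem, in which the series is stored and any entry can be read.

Scanning avoids the cost of optimizing over all segmentations. Yau and Zhao (2016) reached $O(n\log n)$ operations for autoregressions. Ng, Pan and Yau (2017) treated general models with their generalized likelihood ratio scan method (GLRSM). Their main result, Theorems 3.1–3.3 of that paper, gives consistency of the estimated number of changes and the random walk limit. It assumes segments of length proportional to $n$, an exponential moment of the log-likelihood, and windows of radius at least of order $(\log n)^3$. The cost is $O(n(\log n)^3)$. Later work includes bootstrap intervals (Ng, Pan and Yau, 2022), multiscale mean changes (Cho and Kirch, 2022), moving sums of estimating functions (Kirch and Reckruehm, 2022) and locally stationary segments (Ng et al., 2026). All of these methods read the whole series.

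Sublinear methods exist in narrower settings. For changes in the mean, the $k$-stage sampling scheme of Lu et al. (2017) takes about $n^{1/k}$ operations. Its main theory is for independent errors, with some extensions to dependent ones. Kovács et al. (2020) evaluate a gain function $O(\log n)$ times, but the evaluations need long stretches of data or precomputed sums.

Logarithmic sample sizes are known for bandit change-point problems with independent noise (Lazzaro and Pike-Burke, 2025; Graf and Thuot, 2026). They are classical in noisy binary search, where the sharp constant is an inverse channel capacity (Burnashev and Zigangirov, 1974; Ben-Or and Hassidim, 2008; Gretta and Price, 2023). Geissmann et al. (2018) allow persistent but independent errors, and Xu (2026) allows correlated errors under a quantitative bound on the probabilities of error sequences. These results do not cover general ergodic time series.

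In this paper we propose a randomized three-step procedure that improves the main result of Ng, Pan and Yau (2017) in three ways.

1. In their setting, it reaches the same conclusions in $O(\log n)$ operations.
2. It needs neither the exponential moment nor differentiability, and its window radius may diverge arbitrarily slowly. At a higher cost, it also allows any minimal segment length of larger order than $\log n$.
3. For every rapidly mixing model, the number of observations it reads is optimal to first order, up to an arbitrarily small loss in the constant.

The main difficulty is that adaptively chosen positions are not typical positions. An ergodic path can contain stretches of every length that imitate a change, and a search is attracted to them. A union bound over the $\log n$ scales would require a rate in the ergodic theorem, and none is available. We use backtracking, as in Feige et al. (1994), and bound the probability of being misled by differences of variances at successive scales. These differences telescope. The telescoping identity is the usual orthogonality of martingale differences; compare the square function bounds of Jones et al. (1996). To our knowledge its use in controlling a search is new.

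Section 2 describes the model and defines the constant. Section 3 gives the procedure and its asymptotic properties. Examples are in Section 4, concluding remarks in Section 5, and proofs in Section 6.

## 2 Basic settings and assumptions

Intervals of indices consist of integers, logarithms are natural, and TV denotes total variation distance.

Let $X^{(1)},\dots,X^{(m+1)}$ be independent, real-valued, strictly stationary and ergodic sequences indexed by $\mathbb Z$, with laws $P_1,\dots,P_{m+1}$. Neither $m$ nor these laws depend on $n$. We observe
$$X_t=X^{(j)}_t\quad\text{for }\tau_{j-1}<t\le\tau_j,\qquad 0=\tau_0<\tau_1<\dots<\tau_{m+1}=n .$$

Let $\Theta$ be a compact subset of a Euclidean space. Let $l(\theta;x_0,x_{-1},\dots)$ be a real-valued conditional log-likelihood or quasi-log-likelihood. For a sequence $Z$, define its full and truncated versions
$$l_t(\theta;Z)=l(\theta;Z_t,Z_{t-1},\dots),\qquad l^h_t(\theta;Z)=l(\theta;Z_t,\dots,Z_{t-h},0,0,\dots),$$
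and put $\Lambda_j(\theta)=\mathbb E\, l_0(\theta;X^{(j)})$. The parameter $\theta_j$ of the $j$-th segment is the maximizer of $\Lambda_j$.

### 2.1 Asymptotic distribution of change-point estimators

Let $Z^{(j)}_t=X^{(j)}_{\tau_j+t}$ for $t\le0$ and $Z^{(j)}_t=X^{(j+1)}_{\tau_j+t}$ for $t>0$. The law of $Z^{(j)}$ does not depend on $n$. With $Y_t=l_t(\theta_j;Z^{(j)})-l_t(\theta_{j+1};Z^{(j)})$, define
$$W_{j,u}=\begin{cases}\sum_{t=1}^uY_t,&u>0,\\ 0,&u=0,\\ -\sum_{t=u+1}^0Y_t,&u<0.\end{cases}$$
The maximizer of this double-sided random walk is the limit in Ling (2016) and in Ng, Pan and Yau (2017).

### 2.2 The cost of locating a change

Let $P\ne Q$ be stationary ergodic laws, and let $P^b,Q^b$ be the laws of $b$ consecutive coordinates. Consider the following finite problem, with integers $K\ge3$ and $b,D\ge1$. There are $5K$ independent strings in $\mathbb R^b$. Under hypothesis $k\in\{0,\dots,5K\}$, the first $k$ strings have law $P^b$ and the others have law $Q^b$.

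A *rule* $\pi$ has an independent seed, uniform on $[0,1)$. It reads one coordinate at a time, stops after at most $D$ reads, and outputs a guess of $k$. Each decision is a measurable function of the seed and the values already read. The integers $K,b,D$ are part of the rule.

Let $\delta(\pi)$ be the largest error probability and $c(\pi)$ the largest expected number of reads, both over $k$. Define
$$R(\pi)=\frac{c(\pi)}{(1-4\delta(\pi))\log K},\qquad \kappa(P,Q)=\inf_\pi R(\pi),$$
where $R(\pi)=\infty$ if $\delta(\pi)\ge1/4$. Thus $\kappa$ measures the number of reads per unit of information about a position.

Let $q_f(x)$ be $\lfloor2^fx\rfloor$ truncated to $[-4^f,4^f]$. A rule is *simple* if, for some integer $f$, it uses the seed and the values only through $q_f$. A simple rule is a finite decision tree. Fix an effective enumeration $\pi_1,\pi_2,\dots$ of these rules, and for $\varepsilon>0$ put
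$$\kappa_\varepsilon(P,Q)=\min_i\{R(\pi_i)+\varepsilon i\}.$$

For probability measures $\mu,\nu$, write $m_\alpha=\alpha\mu+(1-\alpha)\nu$ and define the capacity
$$C(\mu,\nu)=\max_{0\le\alpha\le1}\{\alpha\,\mathrm{KL}(\mu\|m_\alpha)+(1-\alpha)\,\mathrm{KL}(\nu\|m_\alpha)\}\le\log2 .$$
Let $\bar C(P,Q)$ be the supremum of $C(\mu,\nu)$ when $\mu,\nu$ are the conditional laws of one coordinate under $P$ and $Q$, given the same values of finitely many other coordinates (possibly none). Any fixed versions of these conditional laws may be used.

**Proposition 2.1.** *For stationary ergodic $P\neq Q$,*
$$\frac1{\log 2}\le\frac1{\bar C(P,Q)}\le\kappa(P,Q)\le\inf_{b\ge1}\frac b{C(P^b,Q^b)}<\infty .$$
*Moreover, $\kappa_\varepsilon(P,Q)$ is finite and decreases to $\kappa(P,Q)$ as $\varepsilon\downarrow0$.*

## 3 Estimation of multiple change-points using a likelihood ratio search

### 3.1 Basic settings and tuning

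Let $n_{\min}=\min_j(\tau_j-\tau_{j-1})$. The procedure uses a fixed $\varepsilon>0$ and three integers depending on $n$: a window radius $h$, a distance $\Delta$ between windows, and a grid size $A$. With $G=\lceil n/\Delta\rceil$, we require
$$A\to\infty,\qquad A\log(AG)=o(h),\qquad h=o(\Delta),\qquad \Delta=o(n_{\min}).\tag{1}$$
Such sequences exist whenever $n_{\min}/\log n\to\infty$. For example, let $A\to\infty$ with $A^4\log n\le n_{\min}$, and take $\Delta=\lfloor n_{\min}/A\rfloor$ and $h=\lfloor n_{\min}/A^2\rfloor$.

If $\liminf n_{\min}/n>0$, as for the GLRSM, then (1) holds for the *standard tuning*
$$h\to\infty,\qquad h=(\log n)^{o(1)},\qquad A=\lceil\log h\rceil,\qquad\Delta=\lceil n/A\rceil .\tag{2}$$

Let $\Theta_A$ consist of the first $A$ terms of a fixed dense sequence in $\Theta$. All randomization is independent of the data, and ties are broken by taking the first candidate.

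### 3.2 Multiple change-points detection in three steps

**First step: Count the change-points by a sparse scan.**

Draw $U$ uniformly from $\{0,\dots,\Delta-1\}$. Put $g_i=h+U+(i-1)\Delta$ for all $i\ge1$ with $g_i+h\le n$. There are at most $G$ such points. Define
$$L_i(\theta)=\sum_{t=g_i+1}^{g_i+h}l^h_t(\theta;X),\qquad\hat\theta_i=\arg\max_{\theta\in\Theta_A}L_i(\theta),$$
$$S_i=\frac1h\Big[L_i(\hat\theta_i)+L_{i+1}(\hat\theta_{i+1})-\max_{\theta\in\Theta}\{L_i(\theta)+L_{i+1}(\theta)\}\Big].$$
Let $i_1<\dots<i_{\hat m}$ be the indices with $S_i>1/A$.

This is the GLRSM statistic applied to two distant blocks. Restricting the separate fits to a grid lets us calibrate it by Markov's inequality, in the spirit of Wasserman et al. (2020).

**Second step: Locate each change-point by a search with backtracking.**

Fix $j\le\hat m$. We first select a rule. For $i\le h$, compute $\hat R(\pi_i)$ by replacing $P^b$ and $Q^b$ with the empirical laws of the length-$b$ substrings of the blocks $(g_{i_j},g_{i_j}+h]$ and $(g_{i_j+1},g_{i_j+1}+h]$. Set $\hat R(\pi_i)=\infty$ if $b>h$. Select the rule $\pi$ minimizing $\hat R(\pi_i)+\varepsilon i$. The enumeration stops once $\varepsilon i$ exceeds the best value found.

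Let $K,b$ be the parameters of $\pi$, and let $s=\lceil\sqrt h\,\rceil$. The *cell* of level $\ell\ge0$ and index $i\in\mathbb Z$ is $(isK^\ell,(i+1)sK^\ell]$. Its *parent* is the cell of level $\ell+1$ containing it.

We perform a walk on cells. It starts at the cell containing $g_{i_j}$, at the lowest level $\ell_*\ge1$ with $sK^{\ell_*}\ge\Delta$. From a cell $I$ of level $\ell\ge1$ it moves as follows.

1. List from left to right the cells $C_1,\dots,C_{5K}$ of level $\ell-1$ that lie in $I$ or in its two neighbours on either side. These are the cells *inspected* from $I$.
2. Draw $u_i$ uniformly from $C_i$, independently. Run $\pi$, with a new seed, on the strings $(X_{u_i},\dots,X_{u_i+b-1})$. Only the requested coordinates are read.
3. If the output $k$ is $0$ or $5K$, move to the parent of $I$. Otherwise move to $C_k$.

The walk stops at level $0$, and $\hat\tau^{(2)}_j$ is the right endpoint of its last cell.

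**Third step: Compute the final estimates.**

Define
$$\hat\tau_j=\mathop{\arg\max}_{|\tau-\hat\tau^{(2)}_j|\le h}\ \sum_{t=\hat\tau_j^{(2)}-h}^{\tau}\big\{l^h_t(\hat\theta_{i_j};X)-l^h_t(\hat\theta_{i_j+1};X)\big\}.$$

If an index outside $[1,n]$ is requested, or a walk exceeds $(\log n)^2$ moves, the procedure stops and returns arbitrary positions.

The first and third steps read at most $2Gh+\hat m(3h+1)$ observations. In counting operations, a read, an arithmetic operation and a uniform draw each cost one unit. Evaluating or maximizing a likelihood on $O(h)$ observations may cost any fixed power of $h$; Ng, Pan and Yau charge $O(h)$. Under (2), and when $\hat m=m$, these two steps therefore cost $o(\log n)$.

### 3.3 Asymptotic properties

**Assumption 3.1.** The function $l$ is measurable, and continuous in $\theta$. For each $j$, $\mathbb E\sup_\theta|l_0(\theta;X^{(j)})|<\infty$.

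**Assumption 3.2.** Each $\Lambda_j$ has a unique maximizer $\theta_j$, and $\theta_j\ne\theta_{j+1}$.

**Assumption 3.3.** For every $\eta>0$, and for $Z$ equal to any $X^{(j)}$ or $Z^{(j)}$,
$$G\;\mathbb P\Big(\sum_{|t|\le2h}\sup_\theta|l_t^h(\theta;Z)-l_t(\theta;Z)|>\eta\Big)\to0 .$$
Also, $\sup_\theta|l_t(\theta;Z^{(j)})-l_{\tau_j+t}(\theta;X^{(j+1)})|\to0$ almost surely as $t\to\infty$.

**Assumption 3.4.** For each $j$, at least one of the following holds.

(a) The function $x_0\mapsto\exp l(\theta;x_0,x_{-1},\dots)$ is always a probability density with respect to a fixed measure. For $\theta=\theta_j$ it is the conditional density of $X^{(j)}_0$ given its past.

(b) $GA^2\sup_\theta\mathbb E\big|h^{-1}\sum_{t=1}^hl_t(\theta;X^{(j)})-\Lambda_j(\theta)\big|\to0$.

Assumptions 3.1, 3.2 and 3.4(a) belong to the setting of Ng, Pan and Yau (2017). Assumption 3.3 makes explicit that initial values are negligible, which is implicit there. It holds trivially for models of finite order, and Section 4 verifies it for ARMA and GARCH models.

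Alternative (b) covers misspecified likelihoods. Its supremum tends to zero by ergodicity, so for segments of linear length it holds whenever $A$ and $G$ grow slowly enough. Assumption 3.4 is used only to count the changes, which is impossible in general under ergodicity alone (Ryabko, 2010).

The next three theorems assume (1) and Assumptions 3.1–3.4. They hold along every sequence of change-point positions satisfying (1).

**Theorem 3.1.** *With probability tending to one, $\hat m=m$ and $g_{i_j}+h<\tau_j<g_{i_j+1}-h$ for all $j$. Moreover, $\hat\theta_{i_j}\to\theta_j$ and $\hat\theta_{i_j+1}\to\theta_{j+1}$ in probability.*

The first step leaves an interval of length $\Delta$ for each change-point. The second reduces it at logarithmic cost. Note that Assumption 3.2 implies $P_j\ne P_{j+1}$.

**Theorem 3.2.** *For each $j$, $\hat\tau^{(2)}_j-\tau_j=O_p(\sqrt h)$. For every $\eta>0$, with probability tending to one, the second step takes $O(h+\log n)$ operations and makes at most*
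$$\Big(\sum_{j=1}^m\kappa_\varepsilon(P_j,P_{j+1})+\eta\Big)\log n$$
*further reads.*

The final estimates have the same limit as those computed from all the data.

**Theorem 3.3.** *We have*
$$\mathbb P\Big(\hat m=m\text{ and }\hat\tau_j-\tau_j\in\mathop{\arg\max}_{u\in\mathbb Z}W_{j,u}\text{ for all }j\Big)\to1 .$$
*In particular, $\hat\tau_j-\tau_j=O_p(1)$. If the maximizers are almost surely unique, the errors converge jointly in distribution to them.*

Quantiles of this limit therefore give confidence intervals just as they do for the GLRSM.

We turn to the lower bound. Put
$$\kappa^*=\sum_{j=1}^m\kappa(P_j,P_{j+1}).$$
For a stationary sequence $Z$, the mixing coefficient $\beta(w)$ is the TV distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t>w}$ and the product of their laws. A *procedure* may be randomized and may choose its reads adaptively.

**Theorem 3.4.** *Let $m\ge1$ and $P_j\ne P_{j+1}$ for all $j$. Suppose every segment process has $\beta(w)=O(w^{-a})$, where $a>0$. Let the $\tau_j$ be independent and uniform on disjoint intervals $H_1<\dots<H_m$ with $\liminf|H_j|/n>0$. Suppose a procedure, which may know $m$, the $P_j$ and the $H_j$, makes $N$ reads and returns $\tilde\tau_1,\dots,\tilde\tau_m$ with*
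$$\mathbb P\Big(N\le c_0\log n,\ \max_j|\tilde\tau_j-\tau_j|\le r_n\Big)\to1$$
*for some $r_n=n^{o(1)}$. Then $c_0\ge\frac a{a+1}\kappa^*$.*

Combining the four theorems with Proposition 2.1 and the operation count of Section 3.2 gives our main conclusion.

**Corollary 3.1.** *Suppose $\liminf n_{\min}/n>0$, the standard tuning is used, and Assumptions 3.1–3.4 hold.*

*(i) For every fixed $\varepsilon$, the conclusion of Theorem 3.3 holds, and with probability tending to one the whole procedure takes $O(\log n)$ operations.*

*(ii) For every $\eta>0$ and all sufficiently small $\varepsilon$, with probability tending to one it reads at most $(\kappa^*+\eta)\log n$ observations.*

*(iii) If the mixing coefficients decay faster than every power, no procedure succeeds, in the sense of Theorem 3.4, with $(\kappa^*-\eta)\log n$ reads.*

## 4 Examples

### 4.1 ARMA and GARCH models

Consider the Gaussian likelihood of an invertible ARMA model, or of a GARCH(1,1) model whose lagged-variance coefficient is below one. Let $\Theta$ be compact, with conditional variances bounded away from zero.

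The past enters $l$ through $\sum_i a_i(\theta)x_{-i}$ or $\sum_ia_i(\theta)x_{-i}^2$, where $\sup_\theta|a_i(\theta)|=O(\varrho^{4i})$ for some $\varrho<1$. Hence, if $x$ and $y$ agree in their $k\ge1$ most recent coordinates,
$$\sup_\theta|l(\theta;x)-l(\theta;y)|\le \text{const}\cdot\varrho^k\Big(1+\sum_{i\ge0}\varrho^i(|x_{-i}|+|y_{-i}|)\Big)^4 .$$

Suppose the segments have finite variance. Then Assumption 3.1 holds. For the sequences in Assumption 3.3, the fourth root of the left side has expectation $O(\varrho^{k/4})$. Since $\log G=o(h)$, that assumption follows from Markov's inequality and the Borel–Cantelli lemma.

With Gaussian innovations, Assumption 3.4(a) holds, and these processes are geometrically $\beta$-mixing (Mokkadem, 1988; Carrasco and Chen, 2002). All of Corollary 3.1 thus applies to identifiable models of either type.

### 4.2 The effect of dependence on the constant

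Let $P,Q$ be Gaussian AR(1) laws with coefficient $\phi$, unit marginal variance, and means $0$ and $\lambda>0$. Write $C_\lambda=C(N(0,1),N(\lambda,1))$, which increases from $0$ to $\log2$ with $\lambda$.

Suppose $0\le\phi<1$. Given finitely many coordinates, a new one depends only on the nearest given coordinate on each side. Let $x,y\in[0,1)$ be its correlations with these two, with zero for a missing neighbour. Gaussian regression gives the conditional variance $(1-x^2)(1-y^2)/(1-x^2y^2)$. The conditional means under $P$ and $Q$ differ by $\lambda(1-x)(1-y)/(1+xy)$. The squared standardized difference is
$$\lambda^2\frac{(1-x)(1-y)(1-xy)}{(1+x)(1+y)(1+xy)}\le\lambda^2 .$$
So $\bar C=C_\lambda$, and Proposition 2.1 gives the exact value $\kappa=1/C_\lambda$.

For $\phi<0$, taking $b=2$ gives $\kappa\le2/C_{\lambda\sqrt{2/(1+\phi)}}$. This bound tends to $2/\log2$ as $\phi\downarrow-1$, which is far below $1/C_\lambda$ when $\lambda$ is small. Thus $\kappa$ is not a function of the marginal laws.

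More generally, the bounds in Proposition 2.1 coincide for independent data. Among all ergodic laws with two given distinct marginals, independence therefore maximizes $\kappa$.

## 5 Conclusion

We have shown that the conclusions of the likelihood ratio scan method can be reached in logarithmic time for stationary ergodic segments. For rapidly mixing segments, $\kappa^*\log n$ is the exact first-order number of observations required.

The results are asymptotic, with the number of changes and the laws of the segments fixed. The constant $\kappa$ is defined by a variational problem, which we have solved explicitly only in special cases. Enumerating rules is a theoretical device whose cost may involve a very large constant, and we have not studied finite-sample performance. Efficient rules for particular models are a natural next step.

## 6 Proofs

We use the uniform ergodic theorem (Ranga Rao, 1962) in the following form. If $(f_t)$ is a stationary ergodic sequence of continuous functions on $\Theta$ with $\mathbb E\sup|f_0|<\infty$, then $\sup_\Theta|h^{-1}\sum_{t=1}^hf_t-\mathbb Ef_0|\to0$ almost surely, and hence in $L^1$ by uniform integrability. The same holds backwards in time.

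We begin by stating three lemmas. The first concerns the selection of the rule.

**Lemma 6.1.** *Suppose the two blocks used to select a rule are stretches of stationary ergodic sequences with laws $P\ne Q$. There is a fixed finite set of simple rules, each with $R(\pi)\le\kappa_\varepsilon(P,Q)$, that contains the selected rule with probability tending to one as $h\to\infty$. With probability tending to one, the selection takes $O(h)$ operations.*

Fix $\tau\in\mathbb Z$. For a cell $I$, let $d(I)$ be the absolute difference between its index and that of the cell of the same level containing $\tau$. Call $I$ *on target* if $d(I)\le1$. Let $r(I)\ge0$ be the least number of moves to a parent that lead from $I$ to a cell on target. Put
$$\Phi(I)=\operatorname{level}(I)+2r(I).$$
A move is *correct* if the output of the rule equals $k^*=\#\{i:u_i\le\tau\}$.

**Lemma 6.2.** *The number $r(I)$ is finite. Any move increases $r$ by at most $2$ and $\Phi$ by at most $3$. A correct move decreases $\Phi$ by at least $1$. If $I$ is off target, a correct move also decreases $r$ by at least $1$.*

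**Lemma 6.3.** *Let $X',X''$ be stationary ergodic sequences with laws $P,Q$. Let $X_t=X'_t$ for all $t\le\tau$ and $X_t=X''_t$ for all $t>\tau$. Fix a simple rule with $\delta=\delta(\pi)<1/4$ and $c=c(\pi)$. Start the walk at a deterministic on-target cell of level $\ell_*\in[1,\bar\ell]$. As $s,\bar\ell\to\infty$, the following hold uniformly in $\tau$ and the starting cell.*

*(i) For every $\eta>0$, with probability tending to one, the walk stops after $O(\bar\ell)$ moves and at most $\{c/(1-4\delta)+\eta\}\bar\ell$ reads.*

*(ii) Its last cell is within $O_p(s)$ of $\tau$.*

*(iii) All its reads are within $O_p(sK^{\ell_*})$ of $\tau$.*

### Proof of Theorem 3.1

The probability that some $\tau_j$ lies in some $[g_i-h,g_i+h]$ is at most $m(2h+1)/\Delta\to0$. Condition on a value of $U$ for which this does not happen. Each $L_i$ then uses a single segment. Since $\Delta=o(n_{\min})$, for large $n$ every change-point lies between two consecutive windows, and no such gap contains two. By stationarity, the bounds below are uniform in $U$.

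For a window in segment $j$, put $T_i=\max_{\theta\in\Theta_A}\{L_i(\theta)-L_i(\theta_j)\}$. Since $h/A\to\infty$, Assumption 3.3 gives
$$\mathbb P\Big(T_i>\frac h{2A}\Big)\le o(1/G)+\sum_{\theta\in\Theta_A}\mathbb P\Big(\sum_{t=1}^h\{l_t(\theta;X^{(j)})-l_t(\theta_j;X^{(j)})\}>\frac h{4A}\Big).$$

Under Assumption 3.4(a), successive conditioning shows that the exponential of the inner sum has expectation at most one. The last term is then at most $Ae^{-h/(4A)}$, which is $o(1/G)$ by (1). Under Assumption 3.4(b), we use $\Lambda_j(\theta)\le\Lambda_j(\theta_j)$ and Markov's inequality. They bound the last term by $8A^2$ times the supremum in that assumption, which is again $o(1/G)$.

Hence, with probability tending to one, all $T_i\le h/(2A)$. If windows $i$ and $i+1$ lie in the same segment, then $hS_i\le T_i+T_{i+1}\le h/A$. So $i$ is not selected.

Now suppose $\tau_j$ lies between windows $i$ and $i+1$. By the uniform ergodic theorem and Assumption 3.3, $L_i/h\to\Lambda_j$ and $L_{i+1}/h\to\Lambda_{j+1}$ uniformly on $\Theta$, in probability. These limits are continuous with unique maximizers, and $\Theta_A$ becomes dense. Therefore, in probability, $\hat\theta_i\to\theta_j$, $\hat\theta_{i+1}\to\theta_{j+1}$, and
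$$S_i\to\Lambda_j(\theta_j)+\Lambda_{j+1}(\theta_{j+1})-\max_\Theta(\Lambda_j+\Lambda_{j+1}).$$
The limit is positive because $\theta_j\ne\theta_{j+1}$. Since $1/A\to0$, all $m$ such indices are selected with probability tending to one. ∎

### Proof of Theorem 3.2

Condition on $U$ as above. By Theorem 3.1 we may work with the two windows adjacent to $\tau_j$, whose positions are now deterministic. By Lemma 6.1 and a union bound over a finite set, it suffices to treat one fixed rule with $R(\pi)\le\kappa_\varepsilon(P_j,P_{j+1})$.

The starting cell is on target, because $0<\tau_j-g_{i_j}<\Delta\le sK^{\ell_*}$. Also $sK^{\ell_*}\le K\Delta$ and $\ell_*\le\bar\ell:=1+\log n/\log K$.

Apply Lemma 6.3 with $X'=X^{(j)}$, $X''=X^{(j+1)}$ and $\tau=\tau_j$. By (iii), all reads lie within $O_p(\Delta)=o_p(n_{\min})$ of $\tau_j$. By (i), there are $O(\log n)$ moves. So with probability tending to one, this walk coincides with the walk on the observed series.

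Part (ii) now gives the stated accuracy. Part (i) bounds the number of reads by $\{R(\pi)+\eta\}\log n$ for any $\eta>0$. For a fixed rule, each move takes a bounded number of operations. Summing over $j$ completes the proof. ∎

### Proof of Theorem 3.3

Fix $j$, and write $Z=Z^{(j)}$ and $W_u=W_{j,u}$. With probability tending to one, the candidates $u=\tau-\tau_j$ in the third step form an interval containing $[-h/2,h/2]$ and contained in $[-2h,2h]$. Up to an additive constant, the criterion is then $\hat W_u$, defined as $W_u$ with $l^h_t,\hat\theta_{i_j},\hat\theta_{i_j+1}$ in place of $l_t,\theta_j,\theta_{j+1}$.

Let $F_u(\theta)$ be the average of $l_t(\theta;Z)$ over $(0,u]$ if $u>0$, and over $(u,0]$ if $u<0$. By the uniform ergodic theorem and Assumption 3.3, almost surely $F_u\to\Lambda_{j+1}$ as $u\to\infty$ and $F_u\to\Lambda_j$ as $u\to-\infty$, uniformly on $\Theta$. This has two consequences.

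First, the family $(F_u)_{u\ne0}$ is almost surely equicontinuous, and its law does not depend on $n$. Theorem 3.1 and Assumption 3.3 therefore give
$$\max_{0<|u|\le2h}|\hat W_u-W_u|/|u|=o_p(1).$$

Second, by Assumption 3.2, $W_u/|u|$ has a negative limit in each direction. So the set $\mathcal M$ of maximizers of $W$ is almost surely finite and non-empty, and
$$\chi=\inf_{u\notin\mathcal M}\frac{\max W-W_u}{1+|u|}>0\quad\text{almost surely}.$$

The laws of $\chi$ and $u_0=\min\mathcal M$ do not depend on $n$. Thus, with probability tending to one, $u_0$ is a candidate and
$$\hat W_{u_0}-\hat W_u\ge\chi(1+|u|)-o_p(1)(|u|+|u_0|)>0$$
simultaneously for all candidates $u\notin\mathcal M$. ∎

### Proof of Theorem 3.4

Stop the procedure after $c_0\log n$ reads; it remains accurate with probability tending to one. Let $N_j$ be its number of reads in $H_j$, so that $\sum_jN_j\le c_0\log n$. We turn it into a rule for the pair $(P_j,P_{j+1})$, using the independent-blocks device (see Yu, 1994).

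Fix $\gamma\in(1/(a+1),1)$ and put
$$B=\lceil n^\gamma\rceil,\qquad w=\lceil n^{1/(a+1)}\rceil,\qquad K=\lfloor n/(B\log n)\rfloor,\qquad M=5K,\qquad b=2B .$$

*The rule.* Using its seed, the rule draws $S$ uniformly among the integers with $[S,S+(M+1)B)\subset H_j$. It draws $U_0,\dots,U_M$ independently and uniformly from $\{0,\dots,B-1\}$, and sets $x_i=S+iB+U_i$. It also draws the other change-points and simulates all segments except the $j$-th and $(j+1)$-th.

It then fills $(\tau_{j-1},x_0]$ with a simulated stretch of law $P_j$, and $(x_M,\tau_{j+1}]$ with one of law $P_{j+1}$. For $1\le i\le M$, the entries on $(x_{i-1},x_i]$ are the first coordinates of the $i$-th string. The rule runs the procedure on this series, reading a string coordinate only when it is requested. It outputs the $i$ for which $x_i$ is nearest to $\tilde\tau_j$.

*Comparison with the model.* Fix hypothesis $k$. We compare this run with a *genuine* run, on a series from the model with $\tau_j=x_k$, using the same other change-points and the same internal randomization. Let
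$$E=\bigcup_{i\ne k}(x_i,x_i+w].$$
Condition on all the positions. Applying the definition of $\beta$ once at each $x_i$, $i\ne k$, shows that the laws of the two series off $E$ are at TV distance $O(Mw^{-a})=o(1)$. We couple the series so that they agree off $E$ with probability $1-o(1)$.

The variables $(U_i)_{i\ne k}$ are independent of $S$, $U_k$ and the genuine run. Given these three, any integer belongs to $\{x_i:i\ne k\}$ with probability at most $1/B$. Consequently:

- the genuine run reads an entry in $E$ with probability at most $c_0w\log n/B=o(1)$;
- some $x_i$ with $i\ne k$ is within $2r_n$ of $x_k$ with probability at most $(4r_n+1)/B=o(1)$.

Outside these events the two runs coincide, and an accurate $\tilde\tau_j$ gives the output $k$.

Finally, the law of $x_k$ is within TV distance $O(MB/n)=o(1)$ of the uniform law on $H_j$. All these bounds are uniform in $k$, and both runs make at most $c_0\log n$ reads. Hence
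$$\delta(\pi)=o(1),\qquad c(\pi)\le\mathbb EN_j+o(\log n).$$
Since $R(\pi)\ge\kappa(P_j,P_{j+1})$, we obtain
$$\mathbb EN_j\ge(1-\gamma-o(1))\,\kappa(P_j,P_{j+1})\log n .$$
Sum over $j$, let $n\to\infty$, and then let $\gamma\downarrow1/(a+1)$. ∎

### Proof of Lemma 6.1

For a simple rule, $\delta$ and $c$ are continuous functions of the finitely many probabilities of quantized strings. The empirical probabilities converge by the ergodic theorem.

It follows that $\hat R(\pi_i)\to R(\pi_i)$ in probability in $[0,\infty]$ for each $i$. This includes the boundary case $\delta=1/4$. There $c>0$, because a rule that reads nothing has $\delta\ge1-1/(5K+1)$.

By Proposition 2.1, $\kappa_\varepsilon$ is finite, so it is attained on a finite set of indices. With probability tending to one, such an index has estimated criterion below $\kappa_\varepsilon+1$. The enumeration then examines only indices $i\le(\kappa_\varepsilon+1)/\varepsilon$, each at cost $O(h)$. Among these finitely many indices, an empirical minimizer is a true minimizer with probability tending to one. ∎

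### Proof of Lemma 6.2

If two cells of one level have indices differing by $d$, their parents have indices differing by at most $\lceil d/K\rceil$. So $r$ is finite, and the parent of an on-target cell is on target. A move to the parent changes $r$ to $\max(r-1,0)$. It raises $\Phi$ by one if $r=0$, and lowers it by one otherwise.

Consider a move from $I$ to an inspected cell $C$, and put $r=r(I)$. The parent $I'$ of $C$ has index within $2$ of that of $I$. So the $r$-th ancestor of $I'$ has $d\le3\le K$, and the next ancestor is on target. Hence $r(C)\le r+2$ and $\Phi(C)\le\Phi(I)+3$.

If $1\le k^*\le5K-1$, then $u_{k^*}\le\tau<u_{k^*+1}$, so $C_{k^*}$ is on target. The correct move then lowers the level and makes $r=0$.

If $I$ is on target, then $\tau\in C_{K+1}\cup\dots\cup C_{4K}$, so $K\le k^*\le4K$. A correct move to the parent therefore occurs only off target, where it lowers both $r$ and $\Phi$ by one. ∎

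### Proof of Lemma 6.3

Since $\delta<1/4$, there is $z>1$ with $(1-\delta)z^{-1}+\delta z^3<1$. Fix $\zeta>0$ so small that $4\delta+8\zeta<1$ and
$$\rho:=(1-\delta)z^{-1}+(\delta+5K\zeta)z^3<1 .$$
Let $q$ be the quantizer of the rule, applied to whole strings, and let $\mathcal Y$ be its finite range. Implied constants may depend on the rule, $z$ and $\zeta$, but not on $s$, $\tau$ or the starting cell.

*Step 1: Weights that do not depend on the data.*

An *ideal* move from $I$ draws the positions $u_i$ as usual. It then gives the rule independent strings, with law $P^b$ if $u_i\le\tau$ and $Q^b$ otherwise. Given the positions, this is hypothesis $k^*$. So an ideal move is correct with probability at least $1-\delta$, and makes at most $c$ reads on average.

Let $p(I,J)$ be its transition probabilities. For each of the $5K$ possible successors $J$ of $I$, put $\omega(I,J)=p(I,J)+\zeta$. By Lemma 6.2,
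$$\sum_J\omega(I,J)z^{\Phi(J)}\le\rho z^{\Phi(I)},\tag{3}$$
$$\sum_J\omega(I,J)z^{r(J)}\le\begin{cases}\rho z^{r(I)},&r(I)\ge1,\\2z^2,&r(I)=0.\end{cases}\tag{4}$$

Call a cell of positive level *regular* if, given the data, the joint law of the $5K$ quantized strings in a real move from it is within TV distance $\zeta$ of their law in an ideal move. Otherwise call it *irregular*. From a regular cell, given the data:

- the transition probabilities are at most $\omega(I,J)$;
- $\Phi$ fails to decrease with probability at most $\delta+\zeta$;
- the expected number of reads is at most $c+D\zeta$.

Given the data, the walk $(I_t)$ is a Markov chain. Let $\sigma$ be the first time it is at level $0$ or at an irregular cell. By (3), from any starting cell,
$$\mathbb E\big[z^{\Phi(I_t)};\sigma\ge t\mid\text{data}\big]\le\rho^tz^{\Phi(I_0)}.$$
Thus $\sigma<\infty$, and the probability of being back at the starting cell at time $t\le\sigma$ is at most $\rho^t$. By the Markov property, the expected number of visits to any given cell up to time $\sigma$ is at most $1/(1-\rho)$.

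An *excursion* of length $t\ge0$ is a possible path $\Gamma=(J_0,\dots,J_t)$ with $J_0$ on target and of positive level, and $J_1,\dots,J_t$ off target. Put $\omega(\Gamma)=\prod_{i<t}\omega(J_i,J_{i+1})$, a deterministic number. Summing over the visits to $J_0$ gives
$$\mathbb P\big((I_0,\dots,I_\sigma)\text{ ends with }\Gamma\mid\text{data}\big)\le\frac{\omega(\Gamma)}{1-\rho}.\tag{5}$$
Iterating (4) and using $z^r\ge1$ gives, for each $J_0$ and $t$,
$$\sum_{\Gamma\text{ from }J_0\text{ of length }t}\omega(\Gamma)\le2z^2\rho^{t-1}.\tag{6}$$

*Step 2: A criterion for regularity.*

Let $\xi_u\in\mathbb R^{2|\mathcal Y|}$ have the coordinates
$$\mathbf 1\{q(X'_u,\dots,X'_{u+b-1})=y\}-P^b(q=y),\qquad y\in\mathcal Y,$$
together with the corresponding ones for $X''$ and $Q$. Each coordinate is a bounded, centred, stationary ergodic sequence. For a cell $C$, put $V_C=|C|^{-1}\sum_{u\in C}\xi_u$. Norms are Euclidean.

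Let $\eta_0=\zeta/(50K\sqrt{|\mathcal Y|})$, and assume $s\ge10Kb/\zeta$. Let $\Omega$ be the event that, for every $x\ge1$, the sums of $\xi_u$ over $(\tau-x,\tau]$ and over $(\tau,\tau+x]$ both have norm at most $\eta_0\max(x,s)$. By Birkhoff's theorem in both directions, $\mathbb P(\Omega)\to1$ as $s\to\infty$. By stationarity this is uniform in $\tau$.

The endpoints of an on-target cell $J$ are within $2|J|$ of $\tau$. Hence $\|V_J\|\le4\eta_0$ on $\Omega$.

We claim that, on $\Omega$, a cell is regular if every cell $C$ inspected from it has $\|V_C\|\le5\eta_0$. Fewer than $b$ starting positions give a string that straddles $\tau$, and they contribute at most $b/s$ to the TV distance for any one string. Apart from these, the real and ideal probability vectors of the quantized string from $C$ differ in norm by at most $\|V_C\|$ if $\tau\notin C$. If $\tau\in C$, splitting $C$ at $\tau$ and using $\Omega$ bounds the difference by $2\eta_0$. In both kinds of move the strings are independent, given the data. The total TV distance is therefore at most
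$$5K\big(5\eta_0\sqrt{|\mathcal Y|}+b/s\big)\le\zeta,$$
which proves the claim.

Consequently, on $\Omega$, if an excursion $(J_0,\dots,J_t)$ ends at an irregular cell, then
$$\|V_C-V_{J_0}\|>\eta_0\quad\text{for some cell }C\text{ inspected from }J_t.\tag{7}$$

*Step 3: Telescoping over the scales.*

Let $v_\ell=\mathbb E\|V_C\|^2$ for a cell $C$ of level $\ell$, and let $e_\ell=v_\ell-v_{\ell+1}$ for $\ell\ge0$. If $I$ has level $\ell+1$, then $V_I$ is the average of $V_C$ over its $K$ children. Hence
$$\sum_{C\text{ child of }I}\mathbb E\|V_C-V_I\|^2=Ke_\ell .$$
So $e_\ell\ge0$, and by the ergodic theorem
$$\sum_{\ell\ge0}e_\ell\le v_0\to0\quad\text{as }s\to\infty.\tag{8}$$

The mean squared difference between the averages over a cell of level $\ell$ and over its parent is thus at most $Ke_\ell$. For two children of one parent it is at most $2Ke_\ell$. By stationarity, the latter bound holds for any two adjacent cells of level $\ell$.

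Passing from a cell to a successor, or to an inspected cell, takes at most three steps of these two kinds. Fix an excursion of length $t$ that starts at level $\ell_0$, and a cell $C$ inspected from $J_t$. Minkowski's inequality gives
$$\mathbb E\|V_C-V_{J_0}\|^2\le18K(t+1)^2\sum_{|\ell-\ell_0|\le t+1}e_\ell .$$
By Markov's inequality, the event (7) has probability at most
$$90K^2\eta_0^{-2}(t+1)^2\sum_{|\ell-\ell_0|\le t+1}e_\ell .$$

If $I_\sigma$ is irregular, the part of the path from its last on-target cell onwards is an excursion ending at an irregular cell. There are three on-target cells at each level. Taking expectations in (5), and using (6) and (8), we get
$$\begin{aligned}\mathbb P(\Omega,\ I_\sigma\text{ irregular})&\le\frac1{1-\rho}\sum_\Gamma\omega(\Gamma)\,\mathbb P\big(\text{(7) holds for }\Gamma\big)\\&\le O(1)\sum_{t\ge0}\rho^t(t+1)^2\sum_{\ell_0\ge1}\ \sum_{|\ell-\ell_0|\le t+1}e_\ell\\&\le O(1)\,v_0\sum_{t\ge0}\rho^t(t+1)^2(2t+3)\longrightarrow0 .\end{aligned}$$
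Thus, with probability tending to one, $I_\sigma$ has level $0$ and $\sigma$ is the time at which the walk stops.

*Step 4: Cost, accuracy and range.*

Put $T=\lceil\bar\ell/(1-4\delta-8\zeta)\rceil$. Let $F$ count the moves, among the first $\min(T,\sigma)$, that fail to decrease $\Phi$. If $\sigma>T$, then $0\le\Phi(I_T)\le\bar\ell-T+4F$, and so $F\ge(\delta+2\zeta)T$. Each of these moves fails with conditional probability at most $\delta+\zeta$. Chebyshev's inequality for martingales gives $\mathbb P(\sigma>T)=O(1/T)$.

In the same way, these moves make at most $(c+D\zeta+\zeta)T$ reads, except with probability $O(1/T)$. Since $\zeta$ can be arbitrarily small, (i) follows.

Suppose $I_\sigma$ has level $0$ and $r(I_\sigma)\ge x\ge1$. By Lemma 6.2, the path ends with an excursion of length $t\ge x/2$, and this excursion starts at a level at most $t$. By (5) and (6), the probability of this is $O(\sum_{t\ge x/2}t\rho^t)$. The last cell is within $2sK^{r(I_\sigma)}$ of $\tau$, so (ii) follows.

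Finally, $z^{\Phi(I_{\min(t,\sigma)})}$ is a non-negative supermartingale by (3). Hence
$$\mathbb P\Big(\max_{t\le\sigma}\Phi(I_t)\ge\ell_*+x\Big)\le z^{-x}.$$
Every read made from $I$ is within $4sK^{\Phi(I)}+b$ of $\tau$. This proves (iii). ∎

### Proof of Proposition 2.1

*Lower bound.* Take a rule with $\delta<1/4$, and let $k$ be uniform. Given the seed and the earlier reads, the law of the next value depends on $k$ only through whether its string has law $P^b$ or $Q^b$. This is because the strings are independent under each hypothesis. Each read therefore carries conditional mutual information at most $\bar C$ about $k$.

The chain rule and Fano's inequality give
$$\bar C\,c(\pi)\ge(1-\delta)\log(5K+1)-\log2\ge(1-4\delta)\log K,$$
since $\frac34\log5>\log2$. Hence $R(\pi)\ge1/\bar C$.

*Upper bound.* We use the Bayesian search of Burnashev and Zigangirov (1974) and Ben-Or and Hassidim (2008), setting heavy candidates aside as in Emamjomeh-Zadeh et al. (2016).

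Take $b$ with $P^b\ne Q^b$; such a $b$ exists because $P\ne Q$. Let $\mu\ne\nu$ be the images of $P^b,Q^b$ under coordinatewise quantization by $q_f$, and put $C=C(\mu,\nu)$. Relative entropy is the limit of its quantized versions, so $C\to C(P^b,Q^b)$ as $f\to\infty$. It suffices to prove $\kappa\le b/C$.

Let $M=5K$. Suppose first that each string supplies independent *draws* from its law $\mu$ or $\nu$, at $b$ reads per draw.

The function maximized in the definition of $C$ has derivative $\mathrm{KL}(\mu\|m_\alpha)-\mathrm{KL}(\nu\|m_\alpha)$. So both divergences equal $C$ at its maximizer $\alpha^*\in(0,1)$. Given $0<\eta<C/2$, choose $\gamma>0$ such that both are at least $C-\eta$ on $[\alpha^*-\gamma,\alpha^*+\gamma]\subset(0,1)$. For $\alpha$ in this interval, let $a_0$ bound $|\log(\mu/m_\alpha)|$ on the support of $\mu$ and $|\log(\nu/m_\alpha)|$ on the support of $\nu$.

Start with the uniform probability weights on $\{0,\dots,M\}$ and an empty list. Repeat the following.

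- If some weight exceeds $\gamma$, add its index to the list, set the weight to zero and renormalize.
- Otherwise, choose $i\in[1,M]$ such that the total weight $\alpha$ of $\{i,\dots,M\}$ is within $\gamma$ of $\alpha^*$. Draw $y$ from string $i$. Multiply the weights of $i,\dots,M$ by $\mu(y)/m_\alpha(y)$ and the others by $\nu(y)/m_\alpha(y)$.

Stop after $T=\lceil\log(M+1)/(C-2\eta)\rceil$ draws, or when the list has more than $\{\log(M+1)+a_0T\}/\gamma$ entries, or when no weight remains.

Consider the log-weight of the true $k$ while it is unlisted. It starts at $-\log(M+1)$ and never exceeds $0$. Each listing raises it by at least $\gamma$. Each draw adds a term bounded by $a_0$ in absolute value, with conditional mean at least $C-\eta$.

If $k$ is never listed, the last two stopping conditions cannot occur. Then all $T$ draws are made, and their terms sum to at most $(C-2\eta)T$. By Chebyshev's inequality this has probability $O(1/T)$.

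The list has $O(\log M)$ entries. Bisect it, deciding each question "is $k\ge i$?" from the frequency, in $\lceil\sqrt{\log M}\,\rceil$ draws from string $i$, of an event on which $\mu$ and $\nu$ differ. There are $O(\log\log M)$ questions, each with error probability $O(1/\sqrt{\log M})$. Altogether, as $K\to\infty$, the error probability is $o(1)$ and the number of reads is at most $(1+o(1))\,b\log K/(C-2\eta)$.

To obtain an actual rule, take very long strings. Implement a draw by reading and quantizing $b$ consecutive coordinates at a uniform position. Given a string, its draws are independent with its empirical law. By the ergodic theorem, this law converges to $\mu$ or $\nu$ as the length grows. For fixed $K$ the number of draws is bounded, so the additional error probability can be made arbitrarily small. Letting $K\to\infty$ and then $\eta\downarrow0$ gives $\kappa\le b/C$.

*Simple rules.* A rule is given by $D+1$ measurable decision functions with finite ranges, the $i$-th acting on the seed and the first $i$ values. Equip the domain of the $i$-th function with the sum over $k$ of the laws of its argument, restricted to runs that reach it. This is a finite measure.

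The quantizers $q_f$ generate an increasing sequence of $\sigma$-fields whose union generates the Borel sets. So for any $\eta>0$ and large $f$, each decision function agrees, outside a set of measure $\eta/(D+1)$, with a function of the quantized argument that takes values in the same range.

The resulting simple rule behaves like the original with probability at least $1-\eta$ under every hypothesis. It increases $\delta$ by at most $\eta$ and $c$ by at most $D\eta$. Hence $\inf_iR(\pi_i)=\kappa$, which implies $\kappa_\varepsilon<\infty$ and $\kappa_\varepsilon\downarrow\kappa$. ∎
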